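\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\false}{\mathbf{false}}

\title{Which Universal Constraints Make All First-Order Queries Tractable?\\
A Decidable Dichotomy for Consistent Query Answering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial algorithms for consistent query answering usually restrict the query. We determine, for every finite set of universal constraints, whether a restriction is needed. Our tool is the \emph{width} of the extended conflict hypergraph, the largest number of conflicts that do not interfere with one another. For fixed constraints, the repairs of an instance of bounded width can be listed in polynomial time.

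For constraints with order comparisons over the rationals we prove a dichotomy in data complexity. If the width is bounded over all instances, every first-order query has a first-order rewriting. Otherwise consistent query answering is coNP-hard for a fixed existential query, which uses negation and one additional unconstrained relation. It is decidable which case holds. An analogous theorem holds for repairs by deletion only.

For denial constraints, and for connected constraints without constants, we also obtain dichotomies for conjunctive queries. For positive queries in general the dichotomy fails under the Exponential Time Hypothesis: we exhibit constraints under which the hardest union of conjunctive queries takes time $n^{\Theta(\log n)}$.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can still give reliable answers. In the framework of Arenas, Bertossi and Chomicki~\cite{ABC}, a \emph{repair} is a consistent instance reached by a minimal set of insertions and deletions, and an answer is \emph{consistent} if all repairs return it. The obvious algorithm lists the repairs and evaluates the query in each. It handles every query, but one functional dependency can already produce exponentially many repairs~\cite{Scalar}. Most research has therefore sought algorithms that avoid the listing, at the price of restricting the query.

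Staworko and Chomicki~\cite{SC} carried out this program for \emph{universal constraints}. These include functional, multivalued and join dependencies, denial constraints, and full tuple-generating dependencies (full TGDs). They introduced the extended conflict hypergraph and showed that consistent query answering is:
\begin{itemize}
\item in PTIME for closed quantifier-free queries under denial constraints and acyclic full TGDs;
\item coNP-complete for some atomic query when the full TGDs may be cyclic;
\item $\Pi^p_2$-complete for some atomic query under general universal constraints.
\end{itemize}
They close by asking which universal constraints allow conjunctive queries to be handled, and how to treat queries with arbitrary quantifiers. Lower bounds for a whole class do not settle these questions, since each concerns one specially built set of constraints. The following example shows how much depends on the particular set.

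\begin{example}\label{ex:sensor}
A fact $\mathit{Est}(s,l,h)$ says that sensor $s$ places some quantity between $l$ and $h$. Let $F_1$ require any two estimates to overlap:
\[
\mathit{Est}(s,l,h)\land \mathit{Est}(s',l',h')\land h<l'\rightarrow\false .
\]
A repair keeps the intervals through some point. There are few repairs, and every first-order query is tractable. Let $F_2$ add the constraint $\mathit{Est}(s,l,h)\rightarrow \mathit{Sensor}(s)$. Each unregistered sensor can now be registered or ignored, and our results show that an existential query becomes coNP-hard. Let $F_3$ add to $F_2$ the requirement that at most three sensors are registered. All first-order queries become tractable again.
\end{example}

We classify every finite set $F$ of universal constraints. The classification uses one parameter of the extended conflict hypergraph, its \emph{width}, which generalizes the induced matching number of a graph. All bounds refer to data complexity. We show that:
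\begin{itemize}
\item The repairs of an instance of bounded width can be listed in polynomial time. Hence the maximum number of repairs under $F$ is either polynomial or at least $2^{\Omega(n)}$. This holds for any polynomial-time built-in predicates (Section~\ref{sec:list}).
\item When the built-in predicates are the comparisons on $\Q$, as in~\cite{SC}, exactly one of the following holds, and it is decidable which (Section~\ref{sec:dich}):
\begin{itemize}
\item the width is bounded, and consistent answers to every first-order query are first-order definable;
\item the width is unbounded, and consistent query answering is coNP-hard for an existential query with negation.
\end{itemize}
An analogous theorem holds for repairs by deletion only.
\item Dichotomies for conjunctive queries hold for denial constraints and for connected constraints without constants. Under the Exponential Time Hypothesis (ETH), there is no such dichotomy for unions of conjunctive queries under full TGDs and denial constraints together (Section~\ref{sec:pos}).
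\end{itemize}
Thus, unless $\mathrm{P}=\mathrm{NP}$, all first-order queries are tractable under $F$ exactly when the obvious algorithm can be made polynomial. In that case a relational calculus query suffices.

We classify sets of constraints by their hardest query. We do not classify individual pairs of constraints and query. As is usual for results of this kind~\cite{LW}, a query may use relations that the constraints do not mention. Our hard queries use one such relation.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:width} introduces width. Sections~\ref{sec:list}--\ref{sec:pos} prove the results above. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Integrity constraints}

A schema is a finite set of relation names of positive arity. A \emph{fact} is a ground atom over $\Q$, a \emph{literal} is a fact or a negated fact, and an \emph{instance} is a finite set of facts.\footnote{The uninterpreted constants of~\cite{SC} can be identified with rationals without changing any repair. Our rewritings may then use the resulting order.} A \emph{universal constraint} has the form
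\[
R_1(\bar x_1)\land\dots\land R_p(\bar x_p)\land\varphi\;\rightarrow\;P_1(\bar y_1)\lor\dots\lor P_q(\bar y_q).
\]
Here $p\geq1$, every variable occurs in some $\bar x_i$, and $\varphi$ is a Boolean combination of built-in predicates. Constants are allowed. The constraint is a \emph{denial constraint} if $q=0$ and a \emph{full TGD} if $q=1$. In Sections~\ref{sec:width} and~\ref{sec:list} the built-in predicates may be any polynomial-time predicates. From Section~\ref{sec:dich} on they are $=,\neq,<,\leq,>,\geq$.

We fix a schema and a finite set $F$ of universal constraints. Let $r\geq 2$ bound the number of relational atoms in a constraint, $w$ the number of its variables, and $a$ the arities.

A substitution that satisfies $\varphi$ yields a \emph{conflict} $e$, consisting of the ground atoms on the left and the negations of those on the right. We write $e^+$ and $e^-$ for the two sets of facts, and we discard $e$ if they intersect. A set $J$ of facts \emph{violates} $e$ if $e^+\subseteq J$ and $e^-\cap J=\varnothing$. A \emph{model} is a possibly infinite set of facts that violates no conflict. A set of literals is \emph{satisfiable} if some model makes all of them true.

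We write $\val(X)$ for the set of values that occur in $X$ and are not constants of $F$, and we put $J[V]=\{f\in J\mid \val(f)\subseteq V\}$. Since $\val(e^-)\subseteq\val(e^+)$ for every conflict,
\begin{equation}\label{eq:restr}
\text{if $J$ is a model, then so is $J[V]$.}
\end{equation}

Let $\Omega(I)$ be the least superset of $I$ that includes $e^-$ whenever it includes $e^+$. It is computable in polynomial time. The \emph{conflicts of $I$} are those with $e^+\subseteq\Omega(I)$. They are the conflict hyperedges of the extended conflict hypergraph of~\cite{SC}.

\subsection{Repairs}

We write $J\leq_I J'$ if $J'\cap I\subseteq J\subseteq I\cup J'$, that is, if $J$ differs from $I$ only where $J'$ does. A \emph{repair} of $I$ is a $\leq_I$-minimal model. A \emph{subset repair} is a maximal model contained in $I$. Every subset repair is a repair.

If $G$ is a model, then $G\cap\Omega(I)$ is a model and $G\cap\Omega(I)\leq_I G$. So all repairs lie in $\Omega(I)$, and every model $G$ has a repair $J\leq_I G$ below it. This repair satisfies every literal that is true in both $I$ and $G$.

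\subsection{Queries and decision problems}

Queries are first-order sentences, evaluated over the active domain. Conjunctive queries and their unions contain no negated atoms. For a query $Q$, let $\mathcal D_{F,Q}$ be the set of instances all of whose repairs satisfy $Q$. A first-order sentence defining $\mathcal D_{F,Q}$ is a \emph{rewriting} of $Q$. \emph{Repair checking} asks whether $J$ is a repair of $I$.

\section{Decoupled conflicts}\label{sec:width}

\begin{definition}[Width]
A sequence $e_1,\dots,e_k$ of conflicts, with repetitions allowed, is
\begin{itemize}
\item \emph{decoupled} if every set formed by choosing one literal from each $e_i$ is satisfiable;
\item \emph{positively decoupled} if, for every choice of facts $b_i\in e_i^+$, some model contains all $b_i$ and no fact of $e_1^-\cup\dots\cup e_k^-$.
\end{itemize}
The \emph{(positive) width} of $I$ is the greatest length of a (positively) decoupled sequence of conflicts of $I$. The \emph{(positive) width} of $F$ is its supremum over all instances.
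\end{definition}

Positive width never exceeds width. Under functional dependencies, both equal the size of a largest induced matching in the conflict graph.

\begin{example}[cont.\ Example~\ref{ex:sensor}]
Among the four facts of two overlap conflicts, take the left interval that ends first and the right interval of the other conflict. These two violate $F_1$, so $F_1$ has width $1$. Under $F_2$, the conflicts $\{\mathit{Est}(i,0,1),\neg\mathit{Sensor}(i)\}$ for $i=1,2,\dots$ are decoupled, so the width is infinite. Under $F_3$, a decoupled sequence contains at most three conflicts of this inclusion constraint, since they must concern different sensors. It also contains at most three conflicts of the bound on sensors. So $F_3$ has width at most $7$.
\end{example}

We need three facts about width. The first is a device for producing decoupled sequences.

\begin{lemma}\label{lem:sep}
Let $e_1,\dots,e_t$ be conflicts, and let $W_1,\dots,W_t$ be sets of at most $s$ facts each, with $W_i\cap e_i^-=\varnothing$. There is a set $D$ of at least $t/2^{s+r}$ indices such that $W_i\cap e_j^-=\varnothing$ for all $i,j\in D$.
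\end{lemma}
\begin{proof}
Color each fact red or blue at random. Put $i$ in $D$ if all of $W_i$ is blue and all of $e_i^-$ is red. This has probability at least $2^{-s-r}$.
\end{proof}

Call a family of sets of facts \emph{safe} if the union of each of its subfamilies is a model. The second fact says that, once a few values are set aside, a model splits into small pieces that can be combined freely.

\begin{lemma}\label{lem:core}
Let $I$ have positive width at most $k$, and let $J\subseteq\Omega(I)$ be a model. There is a set $C\subseteq\val(J)$ with $|C|\leq w(w+1)k$ such that the family $\{J[C\cup\val(f)]\mid f\in J\}$ is safe.
\end{lemma}
\begin{proof}
Start with $C_1=\varnothing$. If the family for $C_t$ is not safe, choose a conflict $e_t$ violated by a union of its members, and put $C_{t+1}=C_t\cup\val(e_t)$. Each $b\in e_t^+$ lies in one of these members, and that member includes $J[C_t\cup\val(b)]$. Hence
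\begin{equation}\label{eq:core}
e_t^-\cap J[C_t\cup\val(b)]=\varnothing\qquad\text{for all }b\in e_t^+ .
\end{equation}

Call the values in $\val(e_t)\setminus C_t$ \emph{new at $t$}. Join an index $s$ to an index $t<s$ if $e_s$ contains a value new at $t$. Each index is joined to at most $w$ earlier ones, so this graph has a proper coloring with $w+1$ colors. Let $D$ be a color class, and choose $b_t\in e_t^+$ for each $t\in D$. By~\eqref{eq:restr},
\[
G=J\Bigl[\,\bigcup_{t\in D}\val(b_t)\Bigr]
\]
is a model, and it contains every $b_t$.

Let $t\in D$ and $h\in e_t^-\cap J$. By~\eqref{eq:core}, $h$ has a value outside $C_t\cup\val(b_t)$. This value is new at $t$, so it occurs in no other $e_s$ with $s\in D$. Thus $h\notin G$. The conflicts indexed by $D$ are therefore positively decoupled, and $|D|\leq k$. So the process stops after at most $(w+1)k$ steps.
\end{proof}

\begin{lemma}\label{lem:ins}
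For every $k$ there is a constant $c$ such that $|J\setminus I|\leq c$ for every repair $J$ of an instance $I$ of width at most $k$.
\end{lemma}
\begin{proof}
For $f\in J\setminus I$, the set $J\setminus\{f\}$ is closer to $I$ than $J$ is, so it violates a conflict $e_f$. Then $e_f^+\subseteq J$ and $e_f^-\cap J=\{f\}$. Each set $\val(e_f)$ has at most $w$ elements and includes $\val(f)$. Let $b$ bound the number of facts whose values lie in a given set of size $w$.

If $J\setminus I$ is large enough, there are many distinct sets $\val(e_f)$. By the sunflower lemma~\cite{ER}, some $k+b+1$ of them have the same pairwise intersection $Y$. At most $b$ of the corresponding facts satisfy $\val(f)\subseteq Y$. So we obtain $k+1$ facts $f$, each with a value $x_f$ that occurs in none of the other $k$ conflicts.

Choose one literal from each of these $k+1$ conflicts. Whenever the choice from $e_f$ is $\neg f$, delete from $J$ all facts containing $x_f$. The result is a model by~\eqref{eq:restr}, and it satisfies all the chosen literals. This contradicts the bound on the width.
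\end{proof}

\section{Repairing instances of bounded width}\label{sec:list}

A graph without a large induced matching has polynomially many maximal independent sets~\cite{BY,Alek}. We first extend this to hypergraphs. Call a sequence of edges \emph{decoupled} if every set formed by choosing one vertex from each of them is independent.

\begin{lemma}\label{lem:hyper}
Let a hypergraph have $M$ vertices, nonempty edges of size at most $r$, and no decoupled sequence of more than $k$ edges. Then it has at most $(M^r+1)^{3^rk}$ maximal independent sets.
\end{lemma}
\begin{proof}
Order the vertices. Let $\Delta$ be a nonempty downward-closed family on a set $V$ of vertices whose minimal non-members have size at most $r$. Take a minimal non-member $e$ and distinct $u,v\in e$. Call $e\setminus\{u\}$ and $e\setminus\{v\}$ the \emph{sides} of $e$. The \emph{derived family} has ground set $\{x\in V\setminus e\mid x<v\}$. Its members are the sets $X$ whose union with each of the two sides lies in $\Delta$. It is again nonempty and downward closed, and its minimal non-members have size at most $r$. There are at most $M^r$ derived families.

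Let $\phi$ count maximal members. We claim that
\begin{equation}\label{eq:rec}
\phi(\Delta)\leq 1+\sum_{\Delta'\text{ derived}}\phi(\Delta').
\end{equation}
Add the vertices of $V$ in increasing order. When $v$ is added, each old maximal member $S$ gives exactly one maximal member, namely $S$ or $S\cup\{v\}$. Any other maximal member has the form $S\cup\{v\}$, where $S\cup\{u\}\in\Delta$ for some $u<v$ outside $S$. Then $S\cup\{u,v\}$ includes a minimal non-member $e$, which contains both $u$ and $v$. The set $S\setminus e$ belongs to the family derived from $(e,u,v)$. It is maximal there because $S\cup\{v\}$ is maximal. Since $S\setminus e$ and $(e,u,v)$ determine $S$, we get~\eqref{eq:rec}.

It remains to show that a chain of derivations starting from the independent sets has length $d\leq 3^rk$. Let it use $e_1,\dots,e_d$. These sets are pairwise disjoint, and any union of one side of each is independent. For each $t$, some choice of sides of $e_1,\dots,e_{t-1}$, together with $e_t$, includes an edge $e'_t$. By the minimality of $e_t$, we have $e_t\subseteq e'_t$. So $e_t'$ meets at most $r-2$ of the earlier sets, each within one side.

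Label each index at random as \emph{open}, \emph{first side} or \emph{second side}. Keep $t$ if it is open and each earlier set met by $e'_t$ is labeled with the side that $e'_t$ uses. This has probability at least $3^{-r}$. Any choice of one vertex from each kept edge $e'_t$ lies in a union of one side of each $e_s$. So the kept edges are decoupled, and $d/3^r\leq k$.
\end{proof}

For a safe family $\G$ and a set $Y$ of facts, let $\tp_\G(Y)$ be the union of the members of $\G$ contained in $Y$. It is a model. Suppose a repair $J$ of $I$ is a union of members of $\G$. Then $\tp_\G(I\cup J)$ lies between $J$ and $I\cup J$, so by minimality
\begin{equation}\label{eq:top}
J=\tp_\G\bigl(I\cup(J\setminus I)\bigr).
\end{equation}

\begin{theorem}\label{thm:list}
Fix $F$ and $k$. The repairs of an instance of width at most $k$ can be listed in polynomial time. So can the subset repairs of an instance of positive width at most $k$.
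\end{theorem}
\begin{proof}
Let $I$ have positive width at most $k$. Take a set $C\subseteq\val(I)$ with $|C|\leq w(w+1)k$. A \emph{cell} is a model contained in $\Omega(I)$ with at most $a$ values outside $C$. The size of a cell is bounded by a constant $s$, and there are polynomially many cells.

Form a hypergraph on the cells, whose edges are the sets of at most $r$ cells with a union that is not a model. Its independent sets are exactly the safe families of cells. Indeed, if a union of cells violates $e$, then so do at most $r$ of them that cover $e^+$.

Consider a decoupled sequence of $t$ edges. The union $W_i$ of the $i$th edge has at most $rs$ facts and violates a conflict $e_i$ of $I$. Take $D$ from Lemma~\ref{lem:sep}. Given facts $b_i\in e_i^+$ for $i\in D$, choose in the $i$th edge a cell containing $b_i$. The union of these cells is a model, and it avoids $e_j^-$ for all $j\in D$. So $|D|\leq k$ and $t\leq 2^{rs+r}k$.

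By Lemma~\ref{lem:hyper}, there are polynomially many maximal safe families of cells. We can list them in polynomial time, because the maximal independent sets of a hypergraph with edges of bounded size can be listed in time polynomial in the input and the output~\cite{EG}. We do this for every $C$. By Lemma~\ref{lem:core}, every model contained in $\Omega(I)$ is a union of members of a listed family $\G$.

By~\eqref{eq:top}, the subset repairs are the maximal models among the sets $\tp_\G(I)$. If the width is at most $k$, take $c$ from Lemma~\ref{lem:ins}. Every repair is then among the polynomially many models $\tp_\G(I\cup N)$ with $N\subseteq\Omega(I)$ and $|N|\leq c$. The repairs are the $\leq_I$-minimal ones.
\end{proof}

\begin{corollary}\label{cor:growth}
If $F$ has finite width, instances with $n$ facts have $n^{O(1)}$ repairs. Otherwise, for every $k$, some instance with at most $rk$ facts has at least $(r/(r-1))^k$ repairs.
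\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:list}. For the second, let $e_1,\dots,e_k$ be decoupled and put $I=\bigcup_i e_i^+$. No fact occurs in the sequence with both signs, so all its literals are true in $I$. Hence every choice of one literal from each $e_i$ is satisfied by some repair. A single repair falsifies a literal of each $e_i$, so it satisfies at most a fraction $(1-1/r)^k$ of the choices.
\end{proof}

\section{The dichotomy}\label{sec:dich}

From now on the built-in predicates are the comparisons on $\Q$. An \emph{automorphism} is an increasing bijection of $\Q$ that fixes the constants of $F$. Automorphisms preserve conflicts and models. The \emph{order type} of a tuple records how its entries compare with each other and with the constants. Two tuples have the same order type exactly when an automorphism maps one to the other.

For a relation $R$, and a relation $E$ not mentioned in $F$, let
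\[
Q_R=\exists\bar x\,\bar y\,\bar z.\;E(\bar x,\bar y,\bar z)\land\bigl(R(\bar x)\leftrightarrow R(\bar y)\bigr)\land\bigl(R(\bar y)\leftrightarrow R(\bar z)\bigr).
\]
Adding unconstrained relations to the schema changes neither width, and every repair leaves them untouched.

\begin{theorem}\label{thm:main}
Let $F$ be a finite set of universal constraints with comparisons.
\begin{enumerate}
\item[(i)] If $F$ has finite width, every first-order query has a rewriting.
\item[(ii)] If $F$ has infinite width, there is a relation $R$ such that $\mathcal D_{F,Q_R}$ is coNP-hard and $Q_R$ has no rewriting.
\item[(iii)] It is decidable whether $F$ has finite width.
\end{enumerate}
All three statements also hold with subset repairs in place of repairs and positive width in place of width.
\end{theorem}

\subsection{Finite width: rewriting}

The safe families in Theorem~\ref{thm:list} depend on the instance. We now show that they can be described by a bounded number of parameters. A \emph{frame over} a finite set $C\subseteq\Q$ is a safe family that is invariant under all automorphisms fixing $C$ pointwise, and whose members have at most $a$ values outside $C$.

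\begin{lemma}\label{lem:frame}
If $F$ has finite positive width, there is a constant $\kappa$ such that every finite model is a union of members of a frame over at most $\kappa$ values.
\end{lemma}
\begin{proof}
Let $k$ be the positive width and $J$ a finite model. Lemma~\ref{lem:core} with $I=J$ gives a set $C_0$ of bounded size and a safe family $\G_0$ with union $J$. For $C\supseteq C_0$, let $\G(C)$ consist of all images of members of $\G_0$ under automorphisms fixing $C$ pointwise. Members of these families have bounded size. The family $\G(\val(J))=\G_0$ is safe. Choose a minimal $C$ between $C_0$ and $\val(J)$ for which $\G(C)$ is safe. Then $\G(C)$ is a frame, and it suffices to bound $|C\setminus C_0|$.

Let $c\in C\setminus C_0$. By minimality, a union of members of $\G(C\setminus\{c\})$ violates a conflict $e_c$. For each $b\in e_c^+$ pick one of these members, $g_{c,b}$, that contains $b$. The set $W_c=\bigcup_b g_{c,b}$ has bounded size and avoids $e_c^-$.

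Let $U_c$ be the largest open interval around $c$ that contains no constant and no other point of $C$. Write $g_{c,b}=\pi(g)$, where $g\in\G_0$ and $\pi$ fixes $C\setminus\{c\}$. Then $\pi$ maps $U_c$ onto itself. Let $\tau_{c,b}$ be the automorphism that agrees with $\pi$ on $U_c$ and is the identity elsewhere. Since $\tau_{c,b}^{-1}\pi$ fixes all of $C$,
\begin{equation}\label{eq:pull}
\tau_{c,b}^{-1}(g_{c,b})\in\G(C).
\end{equation}

We thin out $C\setminus C_0$ three times, each time keeping a constant fraction. First, keep every second point, so that the intervals $U_c$ are pairwise disjoint. Second, each $W_c$ has values in boundedly many of these intervals. A digraph of outdegree $d$ can be properly colored with $2d+1$ colors, so we can arrange that $W_c$ has no value in $U_{c'}$ for $c'\neq c$. Third, by Lemma~\ref{lem:sep}, we can arrange that $W_c\cap e_{c'}^-=\varnothing$ for all $c,c'$. Let $D$ be the set that remains.

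Choose $b_c\in e_c^+$ for each $c\in D$. The automorphisms $\tau_{c,b_c}$ move disjoint intervals; let $\tau$ be their composition. By the second thinning, $\tau^{-1}$ agrees with $\tau_{c,b_c}^{-1}$ on $g_{c,b_c}$. So by~\eqref{eq:pull}, $\tau^{-1}$ maps $G=\bigcup_{c\in D}g_{c,b_c}$ to a union of members of $\G(C)$. Hence $G$ is a model. It contains every $b_c$ and avoids every $e_c^-$. Thus $|D|\leq k$, which bounds $|C|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Over a fixed finite set $C$, the sets of facts with at most $a$ other values fall into finitely many orbits under the automorphisms fixing $C$. A frame is a union of such orbits. So, up to automorphism, there are finitely many frames over at most $\kappa$ values.

An orbit is described by a list of atoms in the parameters $C$ and at most $a$ further variables, together with an order type. Hence, for each of the finitely many kinds of frame, $\tp_\G(Y)$ is first-order definable from $Y$ and the parameters.

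By~\eqref{eq:top} and Lemmas~\ref{lem:ins} and~\ref{lem:frame}, the repairs of $I$ are the $\leq_I$-minimal models among the sets $\tp_\G(I\cup N)$, where $\G$ is such a frame and $|N|\leq c$. Each of these models is specified by boundedly many rationals and one of finitely many formulas. We can therefore quantify over these models, compare them under $\leq_I$, and evaluate $Q$ in them, all in first-order logic. The resulting sentence quantifies over $\Q$. Over $(\Q,<)$ such quantifiers can be replaced by active-domain quantifiers~\cite{BL}.

For subset repairs, use the maximal sets $\tp_\G(I)$. This needs only finite positive width.
\end{proof}

\begin{corollary}\label{cor:check}
If $F$ has finite positive width, repair checking is first-order definable, and $\mathcal D_{F,Q}$ is in coNP for every query $Q$.
\end{corollary}
\begin{proof}
Let $Y$ range over $I\cup J$ and the sets $(I\cup J)\setminus\{f\}$ with $f\in J\setminus I$. We claim that a finite model $J$ fails to be a repair exactly when
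\[
J\cap I\subseteq\tp_\G(Y)\neq J
\]
for some such $Y$ and some frame $\G$ over at most $\kappa$ values. Such a set $\tp_\G(Y)$ is a closer model. Conversely, given a closer model $J'$, take a frame for $J'$. If $J'$ omits some $f\in J\setminus I$, use $Y=(I\cup J)\setminus\{f\}$. Otherwise $J'\supsetneq J$, and we use $Y=I\cup J$. The condition is first-order as before. For the last claim, guess a repair inside $\Omega(I)$ that falsifies $Q$.
\end{proof}

\subsection{Infinite width: hardness}

A reduction needs decoupled conflicts that can be constructed efficiently. It also needs to turn them into two-way choices. We treat the two widths together.

A \emph{pattern} consists of a constraint of $F$ and an order type $\theta$ of a pair of substitutions, each of which yields a conflict. A sequence of substitutions $s_1,\dots,s_N$ \emph{follows} the pattern if $(s_i,s_j)$ has type $\theta$ whenever $i<j$. (A single substitution follows the pattern if it occurs in a longer such sequence.) Two such sequences of equal length differ by an automorphism. When one exists, it can be computed in time polynomial in $N$, by sorting its entries as $\theta$ dictates.

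Let $L_0$ be the empty set in the case of width, and the set of right-hand atoms of the constraint in the case of positive width. A \emph{letter} is a set of relational atoms of the constraint that includes $L_0$. It is \emph{basic} if it has at most one atom outside $L_0$. A word $L_1\cdots L_N$ selects, from the conflict given by each $s_i$, the literals of the atoms in $L_i$. The word is \emph{satisfiable} if a sequence of length $N$ follows the pattern and the selected literals are satisfiable. Subsequences of satisfiable words are satisfiable. The pattern is \emph{unbounded} if all words over the basic letters are satisfiable.

\begin{lemma}\label{lem:pattern}
$F$ has infinite (positive) width if and only if some pattern is unbounded.
\end{lemma}
\begin{proof}
A pattern is unbounded exactly when arbitrarily long (positively) decoupled sequences follow it. This gives one direction. For the other, Ramsey's theorem extracts from a sufficiently long (positively) decoupled sequence a long subsequence that follows a pattern. There are finitely many patterns, so one of them occurs for all lengths.
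\end{proof}

\begin{lemma}\label{lem:switch}
Let $F$ have infinite width. Given $k$, one can compute in time polynomial in $k$ a set $K$ of $O(k)$ literals and literals $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ such that:
\begin{enumerate}
\item[(a)] $K$ together with one literal from each pair $\{\alpha_i,\beta_i\}$ is always satisfiable;
\item[(b)] $K\cup\{\alpha_i,\beta_i\}$ is unsatisfiable for each $i$;
\item[(c)] no fact occurs with both signs.
\end{enumerate}
The $\alpha_i$ share a relation and a sign that do not depend on $k$, and so do the $\beta_i$. If the positive width is infinite, all $\alpha_i$ and $\beta_i$ can be taken positive.
\end{lemma}
\begin{proof}
Fix an unbounded pattern. Let $\mathcal L$ be a maximal set of letters that contains the basic ones and over which all words are satisfiable. The letter consisting of all atoms is not in $\mathcal L$. Let $L$ be a minimal letter outside $\mathcal L$. It has two atoms $A,B\notin L_0$, and both $L\setminus\{A\}$ and $L\setminus\{B\}$ are in $\mathcal L$.

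By maximality, some word over $\mathcal L\cup\{L\}$ is unsatisfiable. Fix one with the fewest occurrences of $L$, and write it as $uLv$. Given $k$, compute a sequence of length $|u|+k+|v|$ that follows the pattern. Let $K$ be the set of literals selected by
\[
u\,(L\setminus\{A,B\})^k\,v .
\]
Let $\alpha_i$ and $\beta_i$ be the literals of $A$ and $B$ at the $i$th middle position.

A set as in (a) is selected by a word over $\mathcal L\cup\{L\}$ with fewer occurrences of $L$ than $uLv$. So it is satisfiable. A set as in (b) includes the literals that $uLv$ selects from a subsequence. So it is unsatisfiable. Finally, $\alpha_i$ and $\beta_i$ belong to one conflict, and any other two of the literals are jointly satisfiable by (a). This gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:switch}, and let $R(t_i)$ be the fact in $\alpha_i$. Let $I_k$ consist of the positive literals among $K$ and the pairs. By (c), all the literals of the lemma are true in $I_k$. So each set as in (a) is satisfied by a repair of $I_k$. By (b), this repair falsifies the other literal of every pair. Hence every subset of $\{R(t_1),\dots,R(t_k)\}$ is the intersection of this set with some repair.

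It is NP-complete to decide whether $\{1,\dots,k\}$ has a two-coloring in which no triple from a given list is monochromatic~\cite{Lov}. Add to $I_k$ the fact $E(t_i,t_j,t_l)$ for each listed triple $(i,j,l)$. Some repair falsifies $Q_R$ exactly when such a coloring exists. This proves coNP-hardness.

For fixed $k$, only $E$ depends on the input. A rewriting would thus give constant-depth circuits of polynomial size for the coloring problem. Using triples $(i,j,j)$, they would test whether a graph is bipartite. Parity reduces to bipartiteness in constant depth, so this is impossible~\cite{FSS}.

For subset repairs, take all $\alpha_i,\beta_i$ positive. Let $I_k$ consist of all facts over the values in the literals and the constants of $F$, except those negated in $K$. By~\eqref{eq:restr}, each set as in (a) has a model contained in $I_k$. Any subset repair that extends this model satisfies the same set. The rest of the argument is unchanged.
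\end{proof}

\subsection{Deciding the dichotomy}

We use the decision procedure of Ramsey~\cite{Ram}: it is decidable whether a universal relational sentence with equality has arbitrarily large finite models.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Lemma~\ref{lem:pattern}, it suffices to decide whether a given pattern is unbounded. Let $z$ be a word listing all basic letters. Every word of length $N$ over these letters is a subsequence of $z^N$. So the pattern is unbounded exactly when $z^N$ is satisfiable for arbitrarily large $N$.

We encode a sequence for $z^N$, together with a model restricted to its values, as a structure on the $N$ blocks of $|z|$ consecutive substitutions. A value is named by a block and one of finitely many positions in it. We give each constant of $F$ a position in every block. One binary predicate orders the blocks. For each two positions, a binary predicate compares the values named. For each relation of arity $j$ and each $j$ positions, a $j$-ary predicate says whether the fact named is present.

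The following conditions are expressed by a universal sentence:
\begin{itemize}
\item the blocks are linearly ordered;
\item the comparisons form a total preorder that identifies the copies of each constant and agrees with the order of the constants and with $\theta$;
\item equal values are interchangeable in facts;
\item the facts satisfy $F$ and the literals selected by $z$ in each block.
\end{itemize}
Any finite structure satisfying these conditions can be realized in $\Q$, by density. So the sentence has a model with $N$ elements exactly when $z^N$ is satisfiable, and Ramsey's procedure applies.
\end{proof}

\section{Positive queries}\label{sec:pos}

The query $Q_R$ uses negation. A positive query depends only on the repairs that are minimal under inclusion, and these can be far fewer. We first give two classes for which a dichotomy still holds.

\subsection{Conjunctive queries}

\begin{theorem}\label{thm:denial}
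Let $F$ be a set of denial constraints with comparisons. If $F$ has finite width, every first-order query has a rewriting. Otherwise $\mathcal D_{F,Q}$ is coNP-complete for a conjunctive query $Q$ that uses one unconstrained relation.
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:main}(i), and membership in coNP is known~\cite{CM}. For hardness, apply Lemma~\ref{lem:switch} with $k+2$ pairs. All literals are positive, say $\alpha_i=R(t_i)$ and $\beta_i=P(s_i)$. Put
\[
I=K\cup\{\alpha_i,\beta_i\mid i\leq k\}\cup\{\alpha_{k+1},\beta_{k+2}\}.
\]
Repairs are now maximal consistent subsets. By (a) and (b), the repairs that contain no full pair are exactly the sets obtained from $I$ by deleting one fact from each of the first $k$ pairs. They correspond to the two-colorings of $\{1,\dots,k\}$. Let
\[
Q=\exists \bar x_1\bar x_2\bar x_3\bar y_1\bar y_2\bar y_3.\;
E(\bar x_1,\bar x_2,\bar x_3,\bar y_1,\bar y_2,\bar y_3)\land\bigwedge_{j=1}^3\bigl(R(\bar x_j)\land P(\bar y_j)\bigr).
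\]
Put $(t_i,t_i,t_i,s_i,s_i,s_i)$ in $E$ for each $i\leq k$. Then $Q$ holds in every repair with a full pair. For each triple $(i,j,l)$ of the coloring problem, also put in $E$ the tuples
\[
(t_i,t_j,t_l,s_{k+2},s_{k+2},s_{k+2})\quad\text{and}\quad(t_{k+1},t_{k+1},t_{k+1},s_i,s_j,s_l).
\]
Some repair falsifies $Q$ exactly when some coloring has no monochromatic triple.
\end{proof}

Call $F$ \emph{connected} if, in each constraint, the left-hand relational atoms are connected through shared variables. Here the familiar argument by disjoint copies~\cite{Sch,LW} is enough.

\begin{proposition}\label{prop:conn}
Let $F$ be connected and without constants. If its models are closed under union, every union of conjunctive queries has a rewriting. Otherwise $\mathcal D_{F,Q}$ is coNP-hard for a conjunctive query $Q$ that uses one unconstrained relation.
\end{proposition}
\begin{proof}
In the first case, the union $M$ of all models contained in $I$ is a repair. Every repair $J$ includes $M$, because $J\cup M\leq_I J$. By~\eqref{eq:restr}, $f\in M$ exactly when some model inside $I[\val(f)]$ contains $f$. This is a first-order condition, and it suffices to evaluate the query in $M$.

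In the second case, some instance $I_0$ is a union of models but not a model. It has two different subset repairs $M_0,M_1$, and neither includes any other repair. Take $k$ translates of $I_0$ on disjoint sets of values. Add, on further values, a finite model $B$ that has a fact in every relation that is nonempty in some model. By connectedness $B$ exists, and a repair consists of $B$ and one repair of each copy.

We list the following sets of facts. For each copy, list all its repairs other than $M_0$ and $M_1$. For each triple of the coloring problem and each $j\in\{0,1\}$, list the union of the three corresponding copies of $M_j$. A repair that includes no listed set exists exactly when a valid coloring does.

The listed sets have bounded size. Pad them with repeated facts of $B$, so that all have the same fixed number of facts in each relation, and store them as tuples of $E$. One conjunctive query then says that some listed set is present.
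\end{proof}

\subsection{Negative results}

Theorem~\ref{thm:main} does not extend to positive queries in general. Recall that ETH states that 3SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$~\cite{IPZ}.

\begin{theorem}\label{thm:qp}
There is a set $F^*$ of full TGDs and denial constraints with comparisons such that:
\begin{enumerate}
\item[(i)] $\mathcal D_{F^*,Q}$ is decidable in time $n^{O(\log n)}$ for every union of conjunctive queries $Q$, where $n$ is the input size;
\item[(ii)] under ETH, for one such $Q$ it is not decidable in time $n^{o(\log n)}$.
\end{enumerate}
Hence, under ETH, none of these problems is coNP-hard, and not all are in PTIME.
\end{theorem}
\begin{proof}
Say that $S(y,x,z,x')$ \emph{splits} $R(y,v,v')$ if $x<z<x'$ and either $v=v'$ or $(v,v')=(x,x')$. The set $F^*$ consists of the following constraints, where (C2) stands for two TGDs:
\begin{align*}
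P(y)&\rightarrow R(y,y,y)\tag{C1}\\
P(y)\land S(l,x,z,x')\land y<l&\rightarrow R(y,x,z)\land R(y,z,x')\tag{C2}\\
S(y,x,z,x')\land R(y,v,v')\land\text{``splits''}&\rightarrow P(y)\tag{C3}\\
R(y,x,x')\land R(y,v,v')\land(x,x')\neq(v,v')&\rightarrow P(y)\tag{C4}\\
R(y,x,x')\land R(y',v,v')\land y\neq y'&\rightarrow\false\tag{C5}\\
P(y)\land A(y,z)&\rightarrow\false\tag{C6}\\
A(y,z)&\rightarrow T(y,z)\tag{C7}
\end{align*}
Let $\cl$ denote closure under the TGDs. A fact $f\in I\setminus J$ is \emph{addable} to $J$ if $\cl(J\cup\{f\})$ is a model contained in $I\cup J$. By~\cite[Lemma~1]{SC}, a model $J$ is a repair exactly when $J=\cl(J\cap I)$ and no fact is addable. Let $I_S$ be the set of $S$-facts of $I$. Call a value $y$ \emph{live} if $\cl(I_S\cup\{P(y)\})\subseteq I$.

\emph{Upper bound.} We show that every repair $J$ includes a repair $J'$ that can be computed in polynomial time from $I$ and $O(\log n)$ of its facts. It then suffices to generate all candidates, keep those that are repairs, and evaluate $Q$ in them.

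Suppose first that $P(y)\in J$. An $R$-fact is derived only from a $P$-fact. So $P(y)\in\cl(B)$ for some $B\subseteq J\cap I$ with $|B|\leq2$. The facts $A(y,z)$ are inconsistent with $B$, and so are the $P$- and $R$-facts whose first value is not $y$. When any other facts are added to $\cl(B)$, only (C2) and (C7) produce anything, and each needs just one of the added facts. Let $J'$ be the union of all models $\cl(B\cup\{f\})$, for $f\in I$, that lie in $I\cup\cl(B)$. Then $J'$ is a model, it is generated by its facts in $I$, and nothing is addable to it. Each fact $f$ used here is in $J$, since otherwise it would be addable to $J$. So $J'\subseteq J$.

Now suppose that $J$ has no $P$-fact. By (C4) and (C5) it has at most one $R$-fact $\rho$, and $\rho\in I$. Since nothing is addable, $J$ contains all $T$-facts of $I$, all $A$-facts of $I$ whose $T$-fact is in $I$, and exactly those $S$-facts of $I$ that do not split $\rho$. Call its remaining $A$-facts \emph{optional}. If $\rho$ exists, let $Y$ consist of its first value. Otherwise let $Y$ be the set of live values.

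Obtain $J'$ by removing the optional facts and their $T$-facts, but for each $y\in Y$ keep one optional fact $A(y,z)$ if there is one. Then $J'$ is determined by $I$, $\rho$ and the kept facts. No $A$-fact is addable to $J'$. Suppose some other fact $f$ is. It is not addable to $J$, so $P(y)\in\cl(J'\cup\{f\})$ for some removed fact $A(y,z)$. This forces $y\in Y$. But then $J'$ has a fact $A(y,z')$, and $f$ is not addable. So $J'$ is a repair.

It remains to bound the number of live values $y_1<\dots<y_k$ when $J$ has no $R$-fact. In this case every $R$-fact of $I$ is split by a fact of $I$, since otherwise it would be addable. In particular $R(y_k,y_k,y_k)$ is split. Suppose that $I$ has $t$ facts $S(y_{i+1},x,z,x')$ with $x<z<x'$ and pairwise disjoint open intervals $(x,x')$. Since $y_i$ is live, $I$ contains $R(y_i,x,z)$ and $R(y_i,z,x')$ for each of them. The facts that split these are $2t$ facts of the same form for $y_i$. Hence $2^{k-1}\leq n$.

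\emph{Lower bound.} Take a 3CNF formula with $k^2$ variables, divided into $k$ blocks of $k$. For each $y\in\{1,\dots,k\}$, put into $I$:
\begin{itemize}
\item the fact $S(y,x,\frac{x+x'}2,x')$ for each dyadic interval $(x,x')\subseteq(0,1)$ of length at least $2^{y-k}$;
\item the fact $P(y)$ and all $R$-facts that (C1) and (C2) derive from it and the $S$-facts;
\item the fact $A(y,z)$ for each truth assignment $z$ to block $y$, coded as an integer.
\end{itemize}
The instance has size $2^{O(k)}$. Each $y$ is live, and every $R$-fact of $I$ is split. So the repairs without $R$-facts are exactly the sets that consist of $I_S$ and, for each $y$, a nonempty set of facts $A(y,z)$ with their $T$-facts.

For each clause, list in an unconstrained relation $E$ the triples of $A$-facts in which the $j$th fact falsifies the $j$th literal. Let $Q$ say that there is an $R$-fact, or that all facts of a listed triple are present. A satisfying assignment gives a repair that falsifies $Q$. Conversely, picking one fact $A(y,z)$ for each $y$ from such a repair gives a satisfying assignment. An algorithm with running time $n^{o(\log n)}$ would thus decide satisfiability in time $2^{o(k^2)}$.
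\end{proof}

\section{Related work}\label{sec:related}

Complexity results on consistent query answering differ in what they classify.

\emph{Classes of constraints.} Chomicki and Marcinkowski~\cite{CM} treat denial constraints and inclusion dependencies under subset repairs. Staworko and Chomicki~\cite{SC} treat universal constraints, and we take from them the hull and the conflicts with negated facts. Later work covers many further classes~\cite{CFK,APS,MR}. In particular, ten Cate, Fontaine and Kolaitis~\cite{CFK} prove that conjunctive queries are tractable under weakly acyclic TGDs with a single left-hand atom. The first half of Proposition~\ref{prop:conn} rests on the same closure under union. These results determine the worst case of a class, whereas Theorem~\ref{thm:main} decides each member.

\emph{Individual queries.} Koutris and Wijsen~\cite{KW} classify self-join-free conjunctive queries under primary keys. Fontaine~\cite{Fon} shows that a classification of pairs of full TGDs and unions of conjunctive queries would imply the dichotomy for conservative constraint satisfaction. We avoid this obstacle by quantifying over the query.

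\emph{Individual sets of constraints.} Lutz and Wolter~\cite{LW} and Hernich et al.~\cite{HLPW} classify ontologies by their hardest query, and we borrow this point of view. Their lower bounds, like those of Schaerf~\cite{Sch}, replicate a single disjunctive choice on disjoint copies of the data. Universal constraints need not permit this, as $F_1$ shows, and width measures how far replication can go. Sets of functional dependencies have been classified by the complexity of counting their repairs~\cite{LKW}. We know of no earlier classification of all sets of universal constraints, by query complexity or by the number of repairs.

\emph{Maximal independent sets.} For graphs, the polynomial bound in Lemma~\ref{lem:hyper} is due to Balas and Yu~\cite{BY} and Alekseev~\cite{Alek}. Our recursion adapts the counting argument known from the graph case. The random labeling deals with edges that depend on earlier choices. Mary~\cite{Mary} recently ruled out polynomial delay for listing maximal independent sets with edges of size at most four, under the Strong Exponential Time Hypothesis. Theorem~\ref{thm:list} needs only the output-polynomial bound of~\cite{EG}. Finally, frames are finitely supported sets in the sense of~\cite{BKL}.

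\section{Conclusions and future work}\label{sec:concl}

We have given a decidable criterion for when a set of universal constraints with comparisons makes all first-order queries tractable. Table~\ref{tab} summarizes the classification.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Width & Positive & Repair & \multicolumn{2}{c|}{Hardest first-order query}\\
\cline{4-5}
 & width & checking & repairs & subset repairs\\
\hline
finite & finite & first-order & first-order & first-order\\
infinite & finite & first-order & coNP-complete & first-order\\
infinite & infinite & in coNP & coNP-hard, in $\Pi^p_2$ & coNP-hard\\
\hline
\end{tabular}
\caption{Each row holds for every set of constraints with the given widths. The upper bounds in the last row are from~\cite{SC}.}\label{tab}
\end{table}

Two questions remain open. First, we have not determined which sets in the last row are $\Pi^p_2$-hard. Those made of full TGDs and denial constraints stay in coNP~\cite{SC}. Second, the constraints in Theorem~\ref{thm:qp} use the order to force exponentially many intervals. We do not know whether positive queries admit a dichotomy for all universal constraints that use only $=$ and $\neq$.

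\end{document}
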